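# Exponentially smaller lifts for pure and decoupled mixed 0-1 conic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential convexification describes the convex hull of a mixed 0-1 conic program with $p$ binary variables by $2^p$ copies of the conic constraint. We show that for pure 0-1 programs the base 2 can be lowered: there is an absolute constant $\gamma>0$ such that the convex hull is the projection of a polytope with $\mathcal O(2^{(1-\gamma)p})$ facets, whatever the conic constraint. The result holds for every 0-1 polytope. It improves the known bound $\mathcal O(2^p/p)$ and answers a question of Hrubeš and Talebanfard. An exponential saving also holds for mixed programs in which a fixed fraction of the binary variables control separate groups of continuous variables, and for bounded programs whose continuous variables are few and appear only in linear constraints. Our constant $\gamma$ is very small, and the proof does not give an efficient algorithm.

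## 1 Introduction

We are concerned with the size of convex hull descriptions for the feasible set

$$\mathcal C^\circ=\big\{\mathbf x\in\mathbf R^n:\ \mathbf{Ax}\succeq_{\mathcal K}\mathbf b,\ \ x_j\in\{0,1\},\ j\in P\big\},\qquad P=\{1,\dots,p\},\tag{1}$$

of a mixed 0-1 conic program (MCP). Here $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_r\subset\mathbf R^m$ is a product of linear, second-order and semidefinite cones. We call the constraint associated with one factor $\mathcal K_i$ a *component*, and treat each linear inequality as a separate component. The program is *pure* if $p=n$. We assume that $\mathcal C^\circ\neq\emptyset$.

A *lift* of a convex set is a system of linear equations and conic constraints, possibly in additional variables, whose solutions project onto the set. Its *size* is the total dimension of its cones; as usual, equations are not counted. A lift is *linear* if it uses only linear cones, and its size is then its number of inequalities.

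**Example 1:** Let $\mathcal C^\circ$ consist of the points $(\mathbf z,\mathbf y^1,\dots,\mathbf y^p)$ that satisfy

$$\mathbf a^T\mathbf z+\|\mathbf{Mz}\|\le\beta,\qquad \|\mathbf y^j\|\le z_j,\quad z_j\in\{0,1\},\quad j=1,\dots,p.$$

The first component is a robust knapsack constraint on the binary variables. Each of the others lets one binary variable switch a vector of continuous variables on or off. ■

Çezik and Iyengar [4] extended the hierarchies of Balas, Ceria and Cornuéjols [3], Lovász and Schrijver [9], and Sherali and Adams [13] to MCPs; see also Stubbs and Mehrotra [15]. By Theorem 1(iii) of [4], convexifying the binary variables one at a time yields $\mathbf{conv}(\mathcal C^\circ)$ after $p$ steps. Each step doubles the description, so the final lift has $2^p$ copies of $\mathcal K$. Theorem 3(i) of [4] obtains the same count in one step. For a pure program, these lifts amount to one nonnegative weight for each of up to $2^p$ feasible points.

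To our knowledge, later work has improved this count by only a polynomial factor, even for pure programs. Averkov, Kaibel and Weltge [1] showed that every 0-1 polytope in $\mathbf R^p$, $p\ge4$, has a linear lift of size at most $9\cdot2^p/p$. Rothvoß [12] showed that some require size $2^{(1/2-o(1))p}$. Hrubeš and Talebanfard [6] gave another proof of the bound $\mathcal O(2^p/p)$, and asked whether $\mathcal O(2^{cp})$ is always possible for some constant $c<1$ (Problem 1 in [6]).

In this paper we answer the question affirmatively and strengthen the convex hull theorem of [4] accordingly. Every pure 0-1 conic program has a linear lift of size $\mathcal O(2^{(1-\gamma)p})$, independently of $\mathcal K$. For a mixed program the saving depends on how the continuous variables enter the constraints, and a construction in [8] shows that some such dependence is necessary. Our proof gives $\gamma=10^{-197}$, so the improvement is purely asymptotic.

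A central device is to share one inequality of the lift among many feasible points, all but one of which have a large slack. This idea is due to Shitov [14] and to Kwan, Sauermann and Zhao [8], who used it for polygons and for random polytopes of fixed dimension. Their geometric estimates depend on the dimension. We replace them by an additive argument and a case analysis that apply to arbitrary subsets of the cube.

Section 2 states the main theorem and derives it from a description of valid inequalities. Section 3 contains three combinatorial lemmas, which are used in Section 4 to prove that description. Section 5 lists what remains open.

## 2 Lifts for $\mathbf{conv}(\mathcal C^\circ)$

In this section we state our results and construct the lifts.

Call a nonempty set $B\subseteq P$ *decoupled* if the continuous variables can be divided into (possibly empty) subvectors $\mathbf y^j$, $j\in B$, with the following property. Each component that contains a continuous variable involves, for some $j\in B$, only $\mathbf y^j$, $x_j$ and binary variables outside $B$. Components without continuous variables are unrestricted. Every singleton is decoupled, and in a pure program $P$ itself is decoupled.

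**Theorem 1** *Let $\gamma=10^{-197}$. The following hold for every MCP, with absolute implied constants.*

*(i) The projection of $\mathbf{conv}(\mathcal C^\circ)$ onto the binary variables has a linear lift of size $\mathcal O(2^{(1-\gamma)p})$. If $p=n$, this is a lift of $\mathbf{conv}(\mathcal C^\circ)$.*

*(ii) If $B\subseteq P$ is decoupled, then $\mathbf{conv}(\mathcal C^\circ)$ has a lift with at most $2^{p-|B|+1}$ copies of each cone $\mathcal K_i$ and $\mathcal O(2^{p-\gamma|B|})$ further linear inequalities.*

*(iii) Suppose that $p<n$, that $\mathcal C^\circ$ is bounded, and that the components containing continuous variables are $m'$ linear inequalities. Then $\mathbf{conv}(\mathcal C^\circ)$ has a linear lift of size $\mathcal O\big(\binom{m'}{n-p}2^{(1-\gamma)p}\big)$.*

For $|B|=1$, part (ii) recovers the $2^p$ copies of [4]. Its saving is exponential whenever $|B|$ is a fixed fraction of $p$. Part (iii) gives an exponential saving when, for instance, $(n-p)\log_2m'\le\gamma p/2$.

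**Example 1 (contd):** The set $P$ is decoupled. The lift constructed below has two copies of each cone constraint $\|\mathbf y^j\|\le z_j$ and $\mathcal O(2^{(1-\gamma)p})$ linear inequalities. It needs no copy of the knapsack cone. ■

We deduce Theorem 1 from the next result. An affine function $f$ is *valid* for a set $S$ if $f\ge0$ on $S$, and $\mathbf 1_D$ denotes the indicator function of a set $D$.

**Theorem 2** *For every nonempty $S\subseteq\{0,1\}^p$ there is a family $\mathcal D$ of $\mathcal O(2^{(1-\gamma)p})$ subsets of $S$ with the following property. An affine function $f$ is valid for $S$ if, and only if, there are multipliers $w_{f,D}\ge0$ such that*

$$f(\mathbf x)=\sum_{D\in\mathcal D}w_{f,D}\,\mathbf 1_D(\mathbf x),\qquad\mathbf x\in S.\tag{2}$$

Theorem 2 is proved in Section 4. The passage to Theorem 1 uses the standard constructions of Yannakakis [16] and Balas [2].

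**Proof of Theorem 1:** For nonempty $S\subseteq\{0,1\}^p$, let $\widehat S$ be the cone generated by the vectors $(1,\mathbf z)$, $\mathbf z\in S$. Describe $\mathbf{conv}(S)$ by finitely many inequalities $f(\mathbf z)=\boldsymbol\alpha_f^T\mathbf z-\beta_f\ge0$, and consider the system

$$t\ge0,\qquad s_D\ge0\quad(D\in\mathcal D),\qquad \boldsymbol\alpha_f^T\boldsymbol\xi-\beta_ft=\sum_{D\in\mathcal D}w_{f,D}\,s_D\quad\text{for all these }f.\tag{3}$$

Every solution satisfies $\boldsymbol\alpha_f^T\boldsymbol\xi\ge\beta_ft$ for all these $f$. Since $\mathbf{conv}(S)$ is bounded, this gives $(t,\boldsymbol\xi)\in\widehat S$. Conversely, each generator $(1,\mathbf z)$ extends to a solution by setting $s_D=\mathbf 1_D(\mathbf z)$. Thus (3) is a linear lift of $\widehat S$ of size $|\mathcal D|+1$.

(i) Let $S$ be the projection of $\mathcal C^\circ$ and put $t=1$. After deleting the variables $s_D$ that occur in no equation, the lifted set is a polytope.

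(ii) For $\omega\in\{0,1\}^{P\setminus B}$, let $S_\omega$ be the set of $\mathbf z\in\{0,1\}^B$ for which $(\omega,\mathbf z)$ extends to a point of $\mathcal C^\circ$. We use only those $\omega$ with $S_\omega\ne\emptyset$. Impose

$$(t_\omega,\boldsymbol\xi^\omega)\in\widehat S_\omega,\qquad\sum_\omega t_\omega=1,$$

and write $t_{\omega j1}=\xi^\omega_j$ and $t_{\omega j0}=t_\omega-\xi^\omega_j$.

Once $\mathbf x_{P\setminus B}=\omega$ and $x_j=\sigma\in\{0,1\}$ are fixed, the components containing $\mathbf y^j$ take the form $\mathbf A^j\mathbf y^j\succeq\mathbf b^{\omega j\sigma}$, where the order is that of the product of their cones. Introduce vectors $\mathbf y^{\omega j\sigma}$ and require

$$\mathbf A^j\mathbf y^{\omega j\sigma}\succeq t_{\omega j\sigma}\mathbf b^{\omega j\sigma},\qquad \mathbf x_P=\sum_\omega(t_\omega\omega,\boldsymbol\xi^\omega),\qquad\mathbf y^j=\sum_{\omega,\sigma}\mathbf y^{\omega j\sigma}.$$

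By (3), applied in dimension $|B|$, this system has the stated size. Its projection is convex and contains $\mathcal C^\circ$.

For the converse, take a solution and write $(t_\omega,\boldsymbol\xi^\omega)=\sum_{\mathbf z\in S_\omega}\mu_{\omega\mathbf z}(1,\mathbf z)$ with $\mu\ge0$. If $\mu_{\omega\mathbf z}>0$, then $t_{\omega jz_j}>0$ for all $j\in B$, and

$$\big(\omega,\ \mathbf z,\ (\mathbf y^{\omega jz_j}/t_{\omega jz_j})_{j\in B}\big)\in\mathcal C^\circ.$$

The $\mu$-average of these points is the projected solution, except that it omits the vectors $\mathbf y^{\omega j\sigma}$ with $t_{\omega j\sigma}=0$. Each omitted vector satisfies $\mathbf A^j\mathbf y^{\omega j\sigma}\succeq\mathbf 0$, so it can be added to the $\mathbf y^j$-part of all these points without leaving $\mathcal C^\circ$. Hence the projected solution lies in $\mathbf{conv}(\mathcal C^\circ)$.

(iii) Choose $n-p$ of the $m'$ inequalities whose coefficient matrix in the continuous variables is nonsingular. Solving them as equations gives an affine map $T$ from the binary to the continuous variables. Let $S_T=\{\mathbf z:(\mathbf z,T(\mathbf z))\in\mathcal C^\circ\}$.

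For fixed $\mathbf z$ the feasible continuous vectors form a polytope, and each of its vertices equals $T(\mathbf z)$ for some $T$. Hence $\mathbf{conv}(\mathcal C^\circ)$ is the convex hull of at most $\binom{m'}{n-p}$ affine images of sets $S_T$. It is therefore a linear image of the set defined by $(t_T,\boldsymbol\xi^{(T)})\in\widehat S_T$ and $\sum_Tt_T=1$, where $T$ ranges over the maps with $S_T\neq\emptyset$. Now apply (3). ■

Some restriction on the continuous variables is unavoidable. Let $Q$ be the set of multiples of $\lceil\sqrt p\,\rceil$ in $\{0,\dots,p\}$. The proof of Theorem 3.1 in [8] shows that the matrix with entries $\prod_{t\in Q}(\mathbf a^T\mathbf z-t)^2$, $\mathbf a,\mathbf z\in\{0,1\}^p$, has nonnegative rank at least $2^{p-\mathcal O(\sqrt p\log p)}$. Linearizing all monomials in $\mathbf z$ of degree at most $2|Q|$ gives a mixed 0-1 linear program with $m=2^{\mathcal O(\sqrt p\log p)}$, for which the rows of this matrix are slacks of valid inequalities. By [16], every linear lift of its convex hull has size at least $2^{p-o(p)}$.

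## 3 Partitions of the cube and isolating groups

In this section we prepare the sets from which $\mathcal D$ is built. They must be chosen before the inequality is known, so we need short lists of sets that serve all inequalities.

Write $\mathbf{osc}(g,U)=\max_Ug-\min_Ug$. We use the standard fact that open or closed halfspaces cut out only $2^{\mathcal O(d^2)}$ different subsets of $\{0,1\}^d$. It follows by counting the faces of an arrangement of $2^d$ hyperplanes in $\mathbf R^{d+1}$.

The first lemma is an approximate form of a known principle: a linear form that is constant on a large part of the cube takes few values on the whole cube. The principle, and the method of packing translates of an iterated sumset, come from Nederlof, Pawlewicz, Swennenhuis and Węgrzycki [11] and Jain, Sah and Sawhney [7].

**Lemma 1** *Let $W\subseteq\{0,1\}^d$ be nonempty and let $k\ge1$ be an integer. Then $\{0,1\}^d$ has a partition into at most $(2^d/|W|)^{2k}(1+1/k)^d$ classes such that $\mathbf{osc}(g,U)\le2k\,\mathbf{osc}(g,W)$ for every class $U$ and every affine function $g$.*

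**Proof:** Let $E=W+\dots+W$, with $k$ summands. Let $\mu$ and $\nu$ be the distributions of the sum of $k$ and of $k+1$ independent uniform points of $\{0,1\}^d$, respectively. Then $\mu(E)\ge(|W|/2^d)^k$.

In one coordinate, $\mu(j)/\nu(j+1)=2(j+1)/(k+1)$ and $\mu(j)/\nu(j)=2(k+1-j)/(k+1)$. Both ratios have $\mu$-expectation $(k+2)/(k+1)$. For every $\mathbf t\in\{0,1\}^d$, the Cauchy-Schwarz inequality therefore gives

$$\mu(E)^2\le\nu(E+\mathbf t)\sum_{\mathbf y\in\{0,\dots,k\}^d}\frac{\mu(\mathbf y)^2}{\nu(\mathbf y+\mathbf t)}\le\nu(E+\mathbf t)\,(1+1/k)^d.$$

Choose a maximal set $T\subseteq\{0,1\}^d$ for which the translates $E+\mathbf t$, $\mathbf t\in T$, are pairwise disjoint. Their $\nu$-measures sum to at most one, so $|T|$ satisfies the stated bound.

By maximality, each $\mathbf x\in\{0,1\}^d$ can be assigned to some $\mathbf t\in T$ with $\mathbf x-\mathbf t\in E-E$. Then $|g(\mathbf x)-g(\mathbf t)|\le k\,\mathbf{osc}(g,W)$. The points assigned to the same $\mathbf t$ form a class. ■

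Next we show that for valid inequalities the set $W$ can be taken from a short list. The sets $W(\mathbf u)$ in the proof are discrete analogs of Macbeath regions [10].

**Lemma 2** *Let $X\subseteq\{0,1\}^d$ and let $k\ge100$ be an integer. There is a family $\Pi_k(X)$ of $\mathcal O(d^22^{d/k})$ partitions of $\{0,1\}^d$, each with at most $2^{2d/k+1}$ classes, with the following property. If $g$ is valid for $X$, and $g\le\lambda$ on at least $2^{(1-k^{-4})d}$ points of $X$, then some partition in $\Pi_k(X)$ satisfies $\mathbf{osc}(g,U)\le2k^4\lambda$ for all its classes $U$.*

**Proof:** Put $w=k^3$ and

$$\tau=2^{(1-k^{-4})d}\big(2(w+1)^d\big)^{-1/w}.$$

For $\mathbf u\in\{0,\dots,w\}^d$, let $W(\mathbf u)$ be the set of points that occur in some tuple in $X^w$ with sum $\mathbf u$. Call a tuple in $X^w$ *rich* if its sum $\mathbf u$ has $|W(\mathbf u)|\ge\tau$. At most $|W(\mathbf u)|^w$ tuples have sum $\mathbf u$. Hence the number of tuples in $X^w$ that are not rich is at most

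$$(w+1)^d\tau^w=\tfrac12\,2^{(1-k^{-4})dw}.$$

Let $Z=\{\mathbf x\in X:g(\mathbf x)\le\lambda\}$, with $g$ and $\lambda$ as in the statement. At least half of the tuples in $Z^w$ are rich. A uniform $w$-tuple of cube points is therefore a rich element of $Z^w$ with probability at least $2^{-d/k-1}$. There are $2^{\mathcal O(d^2)}$ possible sets $Z$. By random sampling and a union bound, some list of $\mathcal O(d^22^{d/k})$ rich tuples meets $Z^w$ for every such $Z$.

For each tuple on this list, with sum $\mathbf u$, apply Lemma 1 to $W(\mathbf u)$. This defines $\Pi_k(X)$. For $k\ge100$, the base 2 logarithm of the number of classes is at most

$$\frac2{k^2}+\frac dk\Big(\frac2{k^2}+\frac{2\log_2(k^3+1)}k+\log_2e\Big)\le1+\frac{2d}k.$$

Finally, let $\mathbf u$ be the sum of a listed tuple in $Z^w$. Since $g$ is affine, its values on any tuple in $X^w$ with sum $\mathbf u$ add up to at most $w\lambda$. All these values are nonnegative, so $0\le g\le w\lambda$ on $W(\mathbf u)$. Lemma 1 now gives the bound $2kw\lambda=2k^4\lambda$. ■

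The last lemma is a form of two-level perfect hashing [5].

**Lemma 3** *Let $s\ge1$ be an integer, and let $\mathcal N$ be a nonempty family of subsets of a finite set $X$, each with at most $s$ elements. Put $u=\lceil\log_2(s|\mathcal N|)\rceil+2$. There is a family of at most $su^3$ subsets of $X$, called groups, such that*

*(i) every point lies in at most $u$ groups;*

*(ii) for every $N\in\mathcal N$, the set $X$ can be partitioned into groups that each contain at most one point of $N$.*

**Proof:** Color the points independently and uniformly with $s$ colors. A given color occurs at least $u$ times in a given $N$ with probability at most $\binom sus^{-u}\le1/u!\le2^{1-u}$. So there is a coloring in which every intersection of a color class with a member of $\mathcal N$ has fewer than $u$ points.

A random map $X\to\{1,\dots,u^2\}$ is injective on such an intersection with probability at least $1/2$. Since $s|\mathcal N|2^{-u}<1$, there are $u$ maps such that each intersection is mapped injectively by at least one of them.

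Let the groups be the nonempty intersections of a color class with a level set of one of these maps. The count and (i) are immediate. For (ii), split each color class by a map that is injective on its intersection with $N$. ■

We say that the partition in (ii) *isolates* $N$.

## 4 Valid inequalities for 0-1 sets

In this section we prove Theorem 2. The "if" part is clear.

Say that a family $\mathcal D$ *represents* a function on $S$ if the function has the form (2). Sums of represented functions are represented. All sets placed in $\mathcal D$ are understood to be intersected with $S$. The notation $\mathcal O^*$ suppresses factors polynomial in $p$. In every use of Lemma 3 we include the empty set in $\mathcal N$, and we will have $u=\mathcal O(p^2)$.

By appending at most two zero coordinates, we may assume that $p=3d$. Set

$$k_0=100,\qquad k_1=10^{12},\qquad k_2=10^{49},\qquad\epsilon_i=k_i^{-4},\qquad L=24k_0^4k_2^4.$$

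If $|S|<2^{(1-\epsilon_1)p}$, the singletons form the required family, so we assume otherwise. For a valid $f$ and $i=0,1$, let $\lambda_i$ be the least number such that $f\le\lambda_i$ on at least $2^{(1-\epsilon_i)p}$ points of $S$. Then $0\le\lambda_0\le\lambda_1$, and

$$\big|\{\mathbf x\in S:f(\mathbf x)<\lambda_i\}\big|<2^{(1-\epsilon_i)p},\qquad i=0,1.\tag{4}$$

For $J\subseteq P$, a partition of $\{0,1\}^p$ induces a partition of $\{0,1\}^J$ by setting the other coordinates to zero. For $i=0,1$, let $\mathcal U_i(J)$ be the collection of all classes induced in this way by members of $\Pi_{k_i}(S)$. It does not depend on $f$, and

$$|\mathcal U_i(J)|=\mathcal O^*(2^{3p/k_i}).\tag{5}$$

Since $f$ is affine, Lemma 2 gives the following property.

**(P)** For every valid $f$ and $i=0,1$, the cube $\{0,1\}^J$ has a partition into classes $U\in\mathcal U_i(J)$ such that $f$ varies by at most $2k_i^4\lambda_i$ when $\mathbf x_J$ ranges over $U$ and the other coordinates are fixed.

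We divide the valid functions into three types and construct one family for each.

### 4.1 Inequalities with comparable levels

Suppose first that $\lambda_1\le L\lambda_0$. We approximate $f$ on a small set of coordinates. The error is harmless except at the rare points of small slack, which we isolate.

**Lemma 4** *There is a family of $\mathcal O^*(2^{(1-1/k_1)p})$ sets that represents every valid $f$ with $\lambda_1\le L\lambda_0$.*

**Proof:** Put $q=\lceil4p/k_1\rceil$ and $\eta=1/(4k_1^4L)$. Fix $J\subseteq P$ with $|J|=q$, and write $\mathbf x=(\mathbf v,\mathbf z)$ with $\mathbf v=\mathbf x_J$. For valid $f$, let

$$N_f=\{\mathbf z:\ f(\mathbf v,\mathbf z)<\lambda_0\text{ for some }(\mathbf v,\mathbf z)\in S\}.$$

There are $2^{\mathcal O(p^2)}$ such sets, and (4) bounds their sizes. Lemma 3 gives $\mathcal O^*(2^{(1-\epsilon_0)p})$ groups in $\{0,1\}^{P\setminus J}$ with which each $N_f$ can be isolated.

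Fix $U\in\mathcal U_1(J)$, and put $S_{\mathbf z}=\{\mathbf v\in U:(\mathbf v,\mathbf z)\in S\}$. Affine functions on $U$, modulo constants, form a space of dimension at most $q$ with norm $\mathbf{osc}(\cdot,U)$. By the usual volume bound, its unit ball has an $\eta$-net $\Theta$ with $|\Theta|\le(3/\eta)^q$. For $\theta\in\Theta$ and $S_{\mathbf z}\ne\emptyset$, fix a minimizer $\mathbf y_\theta(\mathbf z)$ of $\theta$ on $S_{\mathbf z}$.

For each $U$, the family contains the sets

$$\{\mathbf v=\mathbf v_0,\ \mathbf z\in G,\ \mathbf y_\theta(\mathbf z)=\mathbf y_0\},\qquad\{\mathbf v\in S_{\mathbf e},\ \mathbf z\in G\setminus\{\mathbf e\}\},\qquad\{\mathbf v\in U,\ \mathbf z=\mathbf z_0\},\tag{6}$$

where $G$ is a group, $\mathbf e\in G$, $\theta\in\Theta$, $\mathbf v_0,\mathbf y_0\in U$, and $\mathbf z_0$ is arbitrary. By (5) and Lemma 3(i), the total number of sets is

$$\mathcal O^*\Big(2^{3p/k_1}\big(2^{(1-\epsilon_0)p}(12/\eta)^q+2^{p-q}\big)\Big).$$

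Since $\log_2(12/\eta)<851$ and $(3+4\cdot851+1)/k_1<\epsilon_0$, this is $\mathcal O^*(2^{(1-1/k_1)p})$.

Now let $f(\mathbf v,\mathbf z)=\phi(\mathbf v)+\psi(\mathbf z)$ be valid, with $\phi,\psi$ affine and $\lambda_1\le L\lambda_0$. Put $\Delta=2k_1^4\lambda_1$ and $h=\eta\Delta$, so that $2h\le\lambda_0$. Take the partition given by (P) for $i=1$, and a partition into groups that isolates $N_f$. It suffices to represent $f\cdot\mathbf 1_{U\times G}$ for each class $U$ and group $G$ of these partitions such that $U\times G$ meets $S$.

Choose $\theta\in\Theta$ with $\mathbf{osc}(\phi-\Delta\theta,U)\le h$; if $\Delta=0$, any $\theta$ will do. Writing $\mathbf y=\mathbf y_\theta$, we have

$$\phi(\mathbf v)\ge\phi(\mathbf y(\mathbf z))-h,\qquad\mathbf v\in S_{\mathbf z}.\tag{7}$$

Among the $\mathbf z\in G$ with $S_{\mathbf z}\ne\emptyset$, choose $\mathbf e$ so that all the others lie outside $N_f$. For $\mathbf y_0\in U$ define

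$$\ell(\mathbf y_0)=\begin{cases}\min_{S_{\mathbf e}}\phi,&\mathbf y_0=\mathbf y(\mathbf e),\\ \phi(\mathbf y_0)-h,&\text{otherwise.}\end{cases}$$

By (7), $\phi(\mathbf y_0)-h\le\ell(\mathbf y_0)\le\phi(\mathbf y_0)$ in both cases.

On $S\cap(U\times G)$, the condition $\mathbf v\notin S_{\mathbf e}$ implies $\mathbf z\ne\mathbf e$. (A similar observation is used in Remark 9 of [6].) Consequently, on this set,

$$\begin{aligned}f(\mathbf v,\mathbf z)={}&\big[\phi(\mathbf v)-\ell(\mathbf y(\mathbf z))+h\mathbf 1_{\{\mathbf v\notin S_{\mathbf e}\}}\big]+h\mathbf 1_{\{\mathbf v\in S_{\mathbf e},\ \mathbf z\ne\mathbf e\}}\\&+\big[\psi(\mathbf z)+\ell(\mathbf y(\mathbf z))-h\mathbf 1_{\{\mathbf z\ne\mathbf e\}}\big].\end{aligned}\tag{8}$$

The first bracket depends only on $(\mathbf v,\mathbf y(\mathbf z))$. If $\mathbf y(\mathbf z)\ne\mathbf y(\mathbf e)$ or $\mathbf v\notin S_{\mathbf e}$, it is at least $\phi(\mathbf v)-\phi(\mathbf y(\mathbf z))+h$, which is nonnegative by (7). Otherwise it equals $\phi(\mathbf v)-\min_{S_{\mathbf e}}\phi\ge0$.

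The last bracket depends only on $\mathbf z$. For $\mathbf z=\mathbf e$ it equals $\min_{\mathbf v\in S_{\mathbf e}}f(\mathbf v,\mathbf e)\ge0$. For $\mathbf z\ne\mathbf e$ it is at least $f(\mathbf y(\mathbf z),\mathbf z)-2h\ge\lambda_0-2h\ge0$.

The three terms of (8), extended by zero outside $U\times G$, are thus represented by the three kinds of sets in (6). ■

### 4.2 Inequalities with a sparse direction

Split $P$ into sets $P_1,P_2,P_3$ of size $d$. For a *direction* $i\in\{1,2,3\}$, write $\mathbf x=(\mathbf v,\mathbf z)$, where now $\mathbf v=\mathbf x_{P_i}$. For $U\in\mathcal U_0(P\setminus P_i)$ define

$$X_U=\{\mathbf v:(\mathbf v,\mathbf z)\in S\text{ for some }\mathbf z\in U\}.$$

This set does not depend on $f$.

For each valid $f$ and each direction, fix a partition of the $\mathbf z$-cube into members of $\mathcal U_0(P\setminus P_i)$ as in (P). For each of its classes $U$, put

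$$\phi_U(\mathbf v)=\min_{\mathbf z\in U}f(\mathbf v,\mathbf z),\qquad N_U=\{\mathbf v\in X_U:\phi_U(\mathbf v)<0\}.$$

The minimum is over all of $U$, whether or not $(\mathbf v,\mathbf z)\in S$. Hence $\phi_U$ is affine, and for $\mathbf z\in U$ we have $f(\mathbf v,\mathbf z)=\phi_U(\mathbf v)+\psi_U(\mathbf z)$ with $0\le\psi_U(\mathbf z)\le2k_0^4\lambda_0$. In particular,

$$\phi_U\ge-2k_0^4\lambda_0\quad\text{on }X_U.\tag{9}$$

Call the direction *sparse* for $f$ if $|N_U|<2^{(1-\epsilon_2)d}$ for every class $U$ of the fixed partition.

**Lemma 5** *There is a family of $\mathcal O^*(2^{(1-\epsilon_2/3)p})$ sets that represents every valid $f$ with a sparse direction.*

**Proof:** It suffices to treat one direction. Each $N_U$ is the intersection of $X_U$ with a halfspace, so only $2^{\mathcal O(p^2)}$ sets occur as $f$ and $U$ vary. Apply Lemma 3 to those with fewer than $2^{(1-\epsilon_2)d}$ elements. This gives $\mathcal O^*(2^{(1-\epsilon_2)d})$ groups in $\{0,1\}^d$.

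The family consists of the sets $G\times\{\mathbf z_0\}$, where $G$ is a group, together with the sets

$$\{\mathbf v=\mathbf v_0,\ \mathbf z\in U,\ (\mathbf e,\mathbf z)\in S\},\qquad\{\mathbf v=\mathbf v_0,\ \mathbf z\in U,\ (\mathbf e,\mathbf z)\notin S\},\tag{10}$$

where $\mathbf v_0,\mathbf e\in\{0,1\}^d$ and $U\in\mathcal U_0(P\setminus P_i)$. There are $\mathcal O^*(2^{(1-\epsilon_2/3)p})$ sets of the first kind and, by (5), $\mathcal O^*(2^{(2/3+3/100)p})$ sets in (10).

Suppose the direction is sparse for $f$. Fix a class $U$ of its partition, and a group $G$ in a partition that isolates $N_U$. Choose $\mathbf e\in G$ with $G\cap N_U\subseteq\{\mathbf e\}$. Then every $(\mathbf v,\mathbf z)\in S\cap(G\times U)$ with $\mathbf v\ne\mathbf e$ has $\phi_U(\mathbf v)\ge0$.

If $\mathbf e\notin N_U$, write $f=\psi_U+\phi_U$ on $S\cap(G\times U)$; both terms are nonnegative there. If $\mathbf e\in N_U$, write instead

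$$f(\mathbf v,\mathbf z)=\begin{cases}f(\mathbf e,\mathbf z)+\big(\phi_U(\mathbf v)-\phi_U(\mathbf e)\big),&(\mathbf e,\mathbf z)\in S,\\ \psi_U(\mathbf z)+\phi_U(\mathbf v),&(\mathbf e,\mathbf z)\notin S.\end{cases}$$

The terms in the first line are nonnegative because $f$ is valid and $\phi_U(\mathbf e)<0$. Those in the second line are nonnegative because there $\mathbf v\ne\mathbf e$.

In both cases the first summand depends only on $\mathbf z$, so it is represented by the sets $G\times\{\mathbf z_0\}$, $\mathbf z_0\in U$. The second depends only on $\mathbf v$ and on whether $(\mathbf e,\mathbf z)\in S$, so it is represented by the sets (10) with $\mathbf v_0\in G$. Summing over $G$ and $U$ represents $f$. ■

### 4.3 The remaining inequalities

If no direction is sparse, Lemma 2 can be applied again in each direction, and it produces far fewer classes. The points of small slack then lie in a small set that can be read off from the partitions alone.

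**Lemma 6** *There is a family of $\mathcal O^*(2^{(1-\epsilon_1/2)p})$ sets that represents every valid $f$ with $\lambda_1>L\lambda_0$ and no sparse direction.*

**Proof:** A *grid* is a choice, for each direction $i$, of a set $U\in\mathcal U_0(P\setminus P_i)$ and a partition of $\{0,1\}^{P_i}$ from $\Pi_{k_2}(X_U)$. By (5) and Lemma 2, there are $\mathcal O^*(2^{(9/100+1/k_2)p})$ grids. A grid divides $\{0,1\}^p$ into at most $8\cdot2^{2p/k_2}$ *boxes*, each a product of three classes.

Call a box *light* if it contains fewer than $2^{(1-\epsilon_1)p}$ points of $S$. Let $N$ be the set of points of $S$ in light boxes. It depends only on the grid, and

$$|N|\le8\cdot2^{(1-\epsilon_1+2/k_2)p}\le8\cdot2^{(1-\epsilon_1/2)p}.$$

Apply Lemma 3 to the sets $N$ of all grids. This gives one collection of $\mathcal O^*(2^{(1-\epsilon_1/2)p})$ groups in $S$.

For each grid, fix a partition of $S$ into groups that isolates its set $N$. Choose a representative of each group in this partition, taking the point of $N$ if there is one. Let $\pi(\mathbf x)$ be the representative of the group containing $\mathbf x$. Thus $\pi(\mathbf x)=\mathbf x$ on $N$. For boxes $R,R'$ of the grid, put

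$$Y(R,R')=\{\mathbf x\in S\cap R:\pi(\mathbf x)\in R'\}.$$

The family consists of the groups and the sets

$$\{\mathbf x\in Y(R,R'):\mathbf x_{P_i}=\mathbf v_0\},\qquad\{\mathbf x\in Y(R,R'):\pi(\mathbf x)_{P_i}=\mathbf v_0\},\tag{11}$$

for all grids, pairs of boxes, directions $i$ and $\mathbf v_0\in\{0,1\}^d$. The number of sets in (11) is $\mathcal O^*(2^{(9/100+5/k_2+1/3)p})=\mathcal O^*(2^{p/2})$, so the family has the stated size.

Let $f$ be as in the statement. In each direction, some class $U$ has $|N_U|\ge2^{(1-\epsilon_2)d}$. By (9), the function $\phi_U+2k_0^4\lambda_0$ is valid for $X_U$, and it is at most $2k_0^4\lambda_0$ on $N_U$. Its linear part is the linear part of $f$ on $P_i$. Applying Lemma 2 in the three directions gives a grid in which every box $R$ satisfies

$$\mathbf{osc}(f,R)\le\Delta,\qquad\text{where }\Delta=3\cdot2k_2^4\cdot2k_0^4\lambda_0=L\lambda_0/2.$$

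If $\min_Rf\le\Delta$, then $\max_Rf\le L\lambda_0<\lambda_1$, and $R$ is light by (4). Call $R$ *negative* if $\min_Rf<0$. We obtain two facts:

(a) a negative box is light and has $\max_Rf<\Delta$;

(b) a box that is not light has $\min_Rf>\Delta$.

Define $g(\mathbf x)=f(\pi(\mathbf x))$ if $\pi(\mathbf x)$ lies in a negative box, and $g(\mathbf x)=0$ otherwise. This function is nonnegative because $\pi(\mathbf x)\in S$. It is constant on the groups of the partition, so it is represented. The sets $Y(R,R')$ partition $S$, and it remains to represent $(f-g)\mathbf 1_Y$ for each nonempty $Y=Y(R,R')$.

Since $R$ is a product and $f$ is affine, $f(\mathbf x)-\min_Rf$ is, on $R$, a sum of three nonnegative functions, each depending on one $\mathbf x_{P_i}$. Likewise, on $Y$, the difference $\max_{R'}f-f(\pi(\mathbf x))$ is a sum of three nonnegative functions, each depending on one $\pi(\mathbf x)_{P_i}$. After multiplication by $\mathbf 1_Y$, both differences are represented by (11), and so is every nonnegative constant.

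If $R\ne R'$, then $\pi(\mathbf x)\ne\mathbf x$ on $Y$, so $R$ is not light. We distinguish three cases.

(i) $R'$ is not negative. Then $g=0$ on $Y$. Moreover $\min_Rf\ge0$, either because $R=R'$ or by (b). We use $f=\min_Rf+(f-\min_Rf)$.

(ii) $R'$ is negative and $R=R'$. By (a), $Y\subseteq N$. Hence $\pi(\mathbf x)=\mathbf x$ and $f-g=0$ on $Y$.

(iii) $R'$ is negative and $R\ne R'$. On $Y$ we have

$$f(\mathbf x)-g(\mathbf x)=\big(f(\mathbf x)-\min_Rf\big)+\big(\min_Rf-\max_{R'}f\big)+\big(\max_{R'}f-f(\pi(\mathbf x))\big),$$

and the middle term is a positive constant by (a) and (b). ■

**Proof of Theorem 2:** Every valid function is covered by at least one of Lemmas 4, 5 and 6. Let $\mathcal D$ be the union of the three families. The smallest of the three savings in the exponent is $\epsilon_2/3=10^{-196}/3$, which exceeds $\gamma$. The polynomial factors are therefore absorbed, and $|\mathcal D|=\mathcal O(2^{(1-\gamma)p})$. ■

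## 5 Conclusion

We have shown that the $2^p$ terms produced by sequential convexification are exponentially more than any pure 0-1 conic program needs. The same holds for mixed programs with a decoupled set of size proportional to $p$, and for bounded programs with sufficiently few continuous variables, all linearly constrained. For arbitrary mixed 0-1 linear programs, linear lifts admit no such saving.

The best exponent for linear lifts of 0-1 polytopes now lies between $1/2$, by [12], and $1-\gamma$. We have not optimized $\gamma$, and a substantial value would probably require a different argument. Our construction inspects the whole feasible set, so it does not yield a faster cut generation procedure. We also do not know whether Theorem 1(iii) extends to a fixed number of continuous variables that appear in nonlinear cones.
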